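\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Z}{\mathcal{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\Aopt}{\mathcal{A}_{\mathtt{opt}}}

\title{A Short Analysis of Optimistic Sampling\\ for Minimax Fair Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The composition of a training set affects which groups the trained model serves well. Shekhar, Fields, Ghavamzadeh and Javidi gave an optimistic rule for choosing this composition, and bounded its excess minimax risk by an induction over a random sequence of phases. We prove the same bound for the same algorithm without phases. The idea is to sort the groups by final risk, cut the list, and examine the last round in which a group below the cut was sampled. We also observe that two of the original assumptions are incompatible as printed. Our argument needs only one consequence of each, and we give a model in which both consequences hold.
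\end{abstract}

\section{Introduction}

A learner who wants to minimize the risk of the worst-off group has a natural strategy: keep collecting data from whichever group appears to be doing worst. \citet{shekhar2021} made this precise with an upper confidence bound (UCB) algorithm, $\Aopt$. Their Theorem~1 states that its excess risk decays at the uniform convergence rate of the function class.

The difficulty is that a sample from one group can raise the risk of another, so a guarantee obtained in one round need not survive until the last. The original proof follows the guarantee forward in time. Over five lemmas, it splits the run into a random number of phases and, in each phase, re-establishes control of the mixture under a further condition on the budget. We ask: \emph{can the final risks be compared with one another directly?}

Our \emph{main contributions} are: \textbf{1)} We show that they can. One chain of three inequalities bounds the gaps in the sorted list of final risks and replaces the induction over phases. This gives the original bound with explicit constants (Section~\ref{sec:analysis} and Appendix~\ref{app:main}). \textbf{2)} We show that the original Assumptions~1 and~3 cannot hold together. We therefore prove the bound under two weaker conditions, which those assumptions imply and which the model of Section~\ref{sec:model} satisfies for any number of groups.

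\medskip\noindent
\textbf{Related Work.} The closest work is \citet{shekhar2021}, which contains the only earlier proof of the theorem that we know. We keep several of its ideas and prove what we need of them. These are the equalization of risks (their Proposition~1), the use of the last sample of an over-represented group to bound the counts from below (their Lemmas~1 and~2), and the fact that some sampled group must gain share (their Lemma~3). The new step is the cut at a level of final risk. We also use weak duality, so that no confidence bound is needed for groups whose share is still small.

Examining the last pull of an over-sampled arm is a standard device in active learning for bandits \citep{carpentier2015}; see also the optimistic tracking analysis of \citet{shekhar2019}. In those problems, sampling one arm does not harm another. Our monotonicity condition is a form of gross substitutability, and comparing two vectors at the coordinate of largest ratio is classical in that theory \citep{arrow1959}. \citet{abernethy2022} analyze different, gradient-based algorithms for convex losses, and point out that the original Assumption~2 often fails in practice.

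\section{Problem Formulation}

Let $\Z$ be a set of $m\ge2$ groups with feature-label distributions $P_z$, let $\F$ be a class of predictors, and let $\ell$ be a loss. For a mixture $\pi$ in the simplex $\Delta_m$, write
\[
L(z,f)=\mathbb{E}_{P_z}[\ell(f,X,Y)],\qquad L(\pi,f)=\sum_z\pi(z)L(z,f),\qquad g_z(\pi)=L(z,f_\pi),
\]
where $f_\pi$ minimizes $L(\pi,\cdot)$ over $\F$. The \emph{excess $\pi$-risk} of $f$ is $L(\pi,f)-L(\pi,f_\pi)$.

The fair mixture $\pi^*$ minimizes $\max_z g_z(\pi)$, and $M^*$ is the minimum value. We abbreviate $\pi_{\min}=\min_z\pi^*(z)$ to $p$. The original theorem chooses a parameter in $[p/2,p)$ and so presupposes $p>0$, as do we.

A sampling scheme selects a group $z_t$ in each round $t=1,\dots,n$. Let $N_t(z)$ count the selections of $z$ up to and including round $t$, and put $\pi_t=N_t/t$. The excess risk of the scheme is
\[
\mathcal{R}_n=\max_z g_z(\pi_n)-M^*.
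\]

\subsection{Properties of the Fair Mixture}

We number the assumptions as in \citet{shekhar2021}. The second is listed only for reference and is never used.

\begin{assumption}\label{a1}
Each $g_z$ is continuous on $\Delta_m$, and $\pi(z)>\nu(z)$ implies $g_z(\pi)<g_z(\nu)$.
\end{assumption}

\begin{assumption}\label{a2}
If $f$ minimizes $L(z,\cdot)$, then $L(z,f)<L(h,f)$ for every group $h\ne z$.
\end{assumption}

Ratios of vectors are taken coordinatewise. Of the next three properties, the last two follow from the first alone.

\medskip\noindent
\textbf{Property 1.} \emph{Each $g_z$ is continuous. If $\nu$ has full support, $\pi\neq\nu$, and $z$ maximizes $\pi/\nu$, then $g_z(\pi)<g_z(\nu)$.}

The largest ratio exceeds $1$, so this follows from Assumption~\ref{a1}.

\medskip\noindent
\textbf{Property 2.} \emph{We have $g_z(\pi^*)=M^*$ for all $z$, and $\max_h L(h,f)\ge M^*$ for all $f\in\F$.}

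Suppose that $g_z(\pi^*)<M^*$. Lower the weight of $z$ slightly and scale up the other weights by a common factor. By Property~1, every other risk strictly decreases, while the risk of $z$ stays below $M^*$. This contradicts the optimality of $\pi^*$. The second claim is weak duality: $\max_hL(h,f)\ge L(\pi^*,f)\ge L(\pi^*,f_{\pi^*})=M^*$.

\medskip\noindent
\textbf{Property 3.} \emph{For each $a\in(0,p)$ there is $\gamma(a)>0$ with the following property. If $z$ maximizes $\pi/\pi^*$ and $M^*-g_z(\pi)<\gamma(a)$, then $\pi(h)>a\,\pi(z)/\pi^*(z)$ for all $h$.}

Consider the pairs $(\pi,z)$ in which $z$ maximizes $\pi/\pi^*$ and $\min_h\pi(h)\le a\,\pi(z)/\pi^*(z)$. They form a compact set, and none has $\pi=\pi^*$. By Property~1, $M^*-g_z(\pi)$ is continuous and positive on this set. Let $\gamma(a)$ be its minimum there.

\subsection{A Synthetic Model}\label{sec:model}

The following noisy variant of the spherical score \citep[see][]{gneiting2007} serves only to show that our weaker conditions can be met.

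\begin{definition}\label{def:model}
In group $z$, the label is $Y=z$ and $X$ is uniform on $(0,2]$. The predictors are score vectors $\theta\in\mathbb{R}_{\ge0}^m$ with $\|\theta\|_2=1$, and $\ell(\theta,x,y)=1-x\theta_y$.
\end{definition}

\section{Optimistic Adaptive Sampling Strategy}

We recall $\Aopt$, which has a parameter $\xi\in(0,1)$.

\medskip\noindent
\textbf{\textit{Sampling.}} Rounds $1,\dots,m$ select each group once. A round $t>m$ is \emph{forced} if $\min_zN_{t-1}(z)<t^\xi$, and it then selects a group of smallest count. Otherwise it selects a maximizer of the index $U_{t-1}$ defined below. Each round draws two independent samples from $P_{z_t}$, one for training and one for validation. After round $t$, the predictor $\hat f_t$ minimizes the average training loss, and $\widehat L_t(z,f)$ denotes the average validation loss of $f$ on group $z$.

\medskip\noindent
\textbf{\textit{Calculating UCB.}} The index uses the quantities in two further assumptions.

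\begin{assumption}\label{a3}
There are $\epsilon_0,C>0$ such that, whenever $\pi$ has full support and $f$ has excess $\pi$-risk at most $\epsilon\in(0,\epsilon_0]$, we have $|L(z,f)-g_z(\pi)|\le 2C\epsilon/\pi(z)$ for all $z$.
\end{assumption}

\begin{assumption}\label{a4}
There are non-increasing sequences $e_z(N)\to0$ with the following property. Given an i.i.d.\ sequence from each $P_z$, with probability at least $1-\delta/2$, for all $z$, $N$ and $f$ the average loss of $f$ on the first $N$ samples from $P_z$ is within $e_z(N)$ of $L(z,f)$.
\end{assumption}

The index is
\[
U_t(z)=\widehat L_t(z,\hat f_t)+e_z(N_t(z))+\frac{2C\rho_t}{\pi_t(z)},
\qquad\text{where}\quad \rho_t=\sum_h\pi_t(h)\,e_h(N_t(h)).
\]
Regard the training and validation sequences of every group as drawn in advance. Let $\Ev$ be the event that the bounds of Assumption~\ref{a4} hold for both collections, so that $\Pr(\Ev)\ge1-\delta$. For real $x>0$, put $e(x)=\max_ze_z(\lceil x\rceil)$.

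\subsection{Theoretical Analysis}\label{sec:analysis}

Fix $A\in[p/2,p)$ and set
\[
\alpha=\frac{p^2}{2p-A}\in\Big[\frac{2p}{3},\,p\Big),\qquad N_A=\alpha n.
\]
Call a round $t$ \emph{late} if $t\ge pn$ and $N_{t-1}(z_t)\ge N_A$. Call a round $t>m$ \emph{stable} if
\begin{equation}\label{eq:stable}
\big|L(h,\hat f_{t-1})-g_h(\pi_t)\big|\le\frac{8C\rho_{t-1}}{\pi_{t-1}(h)}\qquad\text{for all }h\in\Z.
\end{equation}

\noindent
\textbf{Upper Bound.} The first part of the next result is Theorem~1 of \citet{shekhar2021}, with explicit constants. The proof is in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{a1}, \ref{a3} and~\ref{a4}, for every sufficiently large $n$ (see \eqref{eq:b1} and~\eqref{eq:b2}), with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\mathcal{R}_n(\Aopt)\le(m-1)\Big(2+\frac{27C}{p}\Big)e(N_A).
\end{equation}
In particular, $\mathcal{R}_n(\Aopt)=\mathcal{O}\big(\frac{|\Z|C}{\pi_{\min}}\max_ze_z(N_A)\big)$.

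Inequality~\eqref{eq:main} remains true if Assumption~\ref{a1} is replaced by Property~1, and Assumption~\ref{a3} by the requirement that on $\Ev$ every late round is stable. The budget then needs to satisfy only~\eqref{eq:b1}.
\end{theorem}

\noindent
\textbf{The Printed Assumptions.} The second part of the theorem matters because of the following fact, proved in Appendix~\ref{app:incons}.

\begin{proposition}\label{prop:incons}
For $m\ge2$, Assumptions~\ref{a1} and~\ref{a3} cannot both hold.
\end{proposition}

Read literally, then, the original theorem is vacuously true. We do not invoke Proposition~\ref{prop:incons} in proving Theorem~\ref{thm:main}, and the second part of that theorem is not vacuous. Appendix~\ref{app:model} verifies its hypotheses for the model of Definition~\ref{def:model}, for every $m$.

\begin{remark}[The budget]
The original threshold on $n$ is defined recursively, with one condition for each phase. We have a single condition of that type, the last in~\eqref{eq:b1}, along with some elementary ones. The two thresholds are not numerically the same, and we do not claim that ours is smaller. The difference concerns finitely many $n$ and so does not affect the $\mathcal{O}(\cdot)$ statement. If that statement is instead read with a universal constant from the original threshold onward, it follows from Proposition~\ref{prop:incons}.
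\end{remark}

\begin{remark}[The index]
Empirical risk minimization guarantees an excess $\pi_t$-risk of at most $2\rho_t$. Assumption~\ref{a3} therefore gives an error of $4C\rho_t/\pi_t(z)$, twice the last term of $U_t$. Our proof never needs $U_t(z)\ge g_z(\pi_t)$, so it applies to the index exactly as printed. It also accounts for the change from $\pi_{t-1}$ to $\pi_t$ within a round.
\end{remark}

\section{Conclusion}

Once every group has enough samples, $\Aopt$ selects only groups whose risk is nearly the largest. A large gap in the final risks is then impossible, because the gap would already have been present the last time a group below it was selected. It would be useful to know which common classifiers satisfy Property~1 and the stability estimate~\eqref{eq:stable}.

\begin{thebibliography}{9}

\bibitem[Abernethy et~al.(2022)]{abernethy2022}
J.~Abernethy, P.~Awasthi, M.~Kleindessner, J.~Morgenstern, C.~Russell and J.~Zhang (2022).
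Active sampling for min-max fairness. \emph{ICML}. arXiv:2006.06879.

\bibitem[Arrow et~al.(1959)]{arrow1959}
K.~J. Arrow, H.~D. Block and L.~Hurwicz (1959).
On the stability of the competitive equilibrium, II. \emph{Econometrica} 27, 82--109.

\bibitem[Carpentier et~al.(2015)]{carpentier2015}
A.~Carpentier, A.~Lazaric, M.~Ghavamzadeh, R.~Munos, P.~Auer and A.~Antos (2015).
Upper-confidence-bound algorithms for active learning in multi-armed bandits. arXiv:1507.04523.

\bibitem[Gneiting and Raftery(2007)]{gneiting2007}
T.~Gneiting and A.~E. Raftery (2007).
Strictly proper scoring rules, prediction, and estimation. \emph{JASA} 102, 359--378.

\bibitem[Shekhar et~al.(2021)]{shekhar2021}
S.~Shekhar, G.~Fields, M.~Ghavamzadeh and T.~Javidi (2021).
Adaptive sampling for minimax fair classification. \emph{NeurIPS} 34. arXiv:2103.00755.

\bibitem[Shekhar et~al.(2019)]{shekhar2019}
S.~Shekhar, T.~Javidi and M.~Ghavamzadeh (2019).
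Adaptive sampling for estimating multiple probability distributions. arXiv:1910.12406.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We prove the second part of the theorem first, and then deduce the first part.

\subsection{The Main Argument}

Put $a=(\alpha+p)/2$ and $K=2+15C/p$. Every sufficiently large $n$ satisfies
\begin{equation}\label{eq:b1}
n^\xi<N_A\le pn-2,\qquad K\,e\big((pn)^\xi\big)<\gamma(a).
\end{equation}
We work on $\Ev$ and write $\eta_t=\max_he_h(N_{t-1}(h))$. Since $N_A>n^\xi$, a late round is neither initial nor forced. All counts before it are therefore at least $t^\xi\ge(pn)^\xi$, and so
\begin{equation}\label{eq:eta}
\rho_{t-1}\le\eta_t\le e\big((pn)^\xi\big)\qquad\text{in every late round.}
\end{equation}
Assume now that Property~1 holds and that every late round is stable.

\medskip\noindent
\textbf{Step 1: the selection rule.} In a late round $t$ with $z=z_t$,
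\begin{equation}\label{eq:select}
\max_hL(h,\hat f_{t-1})\le U_{t-1}(z)\le L(z,\hat f_{t-1})+2\eta_t+\frac{2C\rho_{t-1}}{\pi_{t-1}(z)}\le g_z(\pi_t)+K\eta_t.
\end{equation}
The first two inequalities use $\Ev$ and the fact that $z$ maximizes the index. The third uses~\eqref{eq:stable} and $\pi_{t-1}(z)\ge N_A/n\ge2p/3$.

\medskip\noindent
\textbf{Step 2: all counts become large.} Let $u$ maximize $\pi_n/\pi^*$. Then $N_n(u)\ge\pi^*(u)n\ge pn$, and $g_u(\pi_n)\le M^*$ by Property~1. Let $\tau$ be the last round that selects $u$. By~\eqref{eq:b1} this round is late. Only the other counts grow after it, so $u$ also maximizes $\pi_\tau/\pi^*$.

By Property~2, the left side of~\eqref{eq:select} is at least $M^*$. Hence $M^*-g_u(\pi_\tau)\le K\eta_\tau<\gamma(a)$, and Property~3 gives
\[
N_\tau(h)>a\,\frac{N_\tau(u)}{\pi^*(u)}\ge an\ge N_A+1\qquad\text{for all }h.
\]
Every round $t\in[\tau,n]$ is thus late, with $\eta_t\le e(N_A)$ and $\pi_{t-1}(h)\ge2p/3$ for all $h$. Combining \eqref{eq:stable} and~\eqref{eq:select}, we obtain
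\begin{equation}\label{eq:greedy}
\max_hg_h(\pi_t)\le g_{z_t}(\pi_t)+B\quad\text{for }\tau\le t\le n,
\qquad\text{where } B=\Big(2+\frac{27C}{p}\Big)e(N_A).
\end{equation}

\medskip\noindent
\textbf{Step 3: the cut.} Take any level $\lambda$ with $g_u(\pi_n)\le\lambda<\max_hg_h(\pi_n)$, and let $S=\{z:g_z(\pi_n)\le\lambda\}$. Let $t$ be the last round that selects a member of $S$, and put $z=z_t$. Since $u\in S$, we have $t\ge\tau$.

The ratio $N_n/N_t$ equals $1$ on $S$ and is at least $1$ elsewhere. So $z$ maximizes $\pi_t/\pi_n$, and some $h\notin S$ maximizes $\pi_n/\pi_t$. Therefore
\[
g_h(\pi_n)\overset{\text{(a)}}{\le}g_h(\pi_t)\overset{\text{(b)}}{\le}g_z(\pi_t)+B\overset{\text{(c)}}{\le}g_z(\pi_n)+B.
\]
Here \textbf{(a)} and \textbf{(c)} are Property~1, with equality if $\pi_t=\pi_n$, and \textbf{(b)} is~\eqref{eq:greedy}.

Thus some final risk lies in $(\lambda,\lambda+B]$. In other words, from $g_u(\pi_n)\le M^*$ upward, consecutive final risks differ by at most $B$. There are at most $m-1$ such gaps, so $\mathcal{R}_n\le(m-1)B$. This is~\eqref{eq:main}. \qed

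\subsection{Stability from Assumption~\ref{a3}}

Let $D=\max_{z,\pi,\nu}|g_z(\pi)-g_z(\nu)|$, which is finite by continuity. Every sufficiently large $n$ satisfies
\begin{equation}\label{eq:b2}
N_A>\max\{2C,\,D/\epsilon_0\},\qquad 2e\big((pn)^\xi\big)\le\epsilon_0.
\end{equation}

\begin{lemma}\label{lem:stable}
Under Assumption~\ref{a3}, \eqref{eq:b1} and~\eqref{eq:b2}, every late round is stable on $\Ev$.
\end{lemma}

\begin{proof}
Write $\pi=\pi_{t-1}$, $\rho=\rho_{t-1}$ and $z=z_t$. By~\eqref{eq:eta}, $2\rho\le\epsilon_0$. It suffices to show that $\hat f_{t-1}$ and $f_{\pi_t}$ both have excess $\pi$-risk at most $2\rho$. Assumption~\ref{a3} then puts the risk of each on group $h$ within $4C\rho/\pi(h)$ of $g_h(\pi)$. (If $\rho=0$, let $\epsilon\downarrow0$ in that assumption.)

For $\hat f_{t-1}$, the claim holds because the average training loss of every $f$ is within $\rho$ of $L(\pi,f)$. For $f_{\pi_t}$, let $\epsilon$ be its excess $\pi$-risk. We have $t\pi_t=(t-1)\pi+\mathbf{1}_z$, where $\mathbf{1}_z$ is the point mass at $z$. So $L(\pi_t,f_{\pi_t})\le L(\pi_t,f_\pi)$ rearranges to
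\begin{equation}\label{eq:exchange}
(t-1)\,\epsilon\le g_z(\pi)-g_z(\pi_t).
\end{equation}
In particular, $\epsilon\le D/(t-1)\le D/N_A<\epsilon_0$. If $\epsilon>2\rho$, Assumption~\ref{a3} bounds the right side of~\eqref{eq:exchange} by $2C\epsilon/\pi(z)$. This gives $N_{t-1}(z)\le2C<N_A$, which is false in a late round.
\end{proof}

This proves~\eqref{eq:main} under Assumptions~\ref{a1}, \ref{a3} and~\ref{a4}. It remains to absorb the additive $2$, which also occurs in the original proof. Take $\nu\ne\pi^*$ close to $\pi^*$. The excess $\pi^*$-risk $\epsilon$ of $f_\nu$ is at most $\epsilon_0$ by continuity. It is nonzero, since otherwise Assumption~\ref{a3} would give $g_z(\nu)=g_z(\pi^*)$ for all $z$. Multiplying the bound of that assumption by $\pi^*(z)$ and summing gives $\epsilon\le2mC\epsilon$. Hence $C\ge1/(2m)\ge p/2$, and the right side of~\eqref{eq:main} is at most $31\,mC\,e(N_A)/p$. \qed

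\section{Proof of Proposition~\ref{prop:incons}}\label{app:incons}

Let $\pi$ be uniform, fix $z$, and take $k>\max\{2mC,\,D/\epsilon_0\}$. Put $\nu=(k\pi+\mathbf{1}_z)/(k+1)$ and $d=g_z(\pi)-g_z(\nu)$. Assumption~\ref{a1} gives $0<d\le D$. The rearrangement used for~\eqref{eq:exchange} shows that $f_\nu$ has excess $\pi$-risk at most $d/k\le\epsilon_0$. Assumption~\ref{a3} then gives $d\le2mCd/k<d$, a contradiction. \qed

\section{Details of the Synthetic Model}\label{app:model}

In Definition~\ref{def:model}, $L(z,\theta)=1-\theta_z$. Hence $f_\pi=\pi/\|\pi\|_2$, the risk $g_z(\pi)=1-\pi(z)/\|\pi\|_2$ is continuous, and $\pi^*$ is uniform.

\medskip\noindent
\emph{Property 1.} If $z$ maximizes $\pi/\nu$ and $\pi\ne\nu$, then $\pi(h)/\pi(z)\le\nu(h)/\nu(z)$ for all $h$, strictly for some $h$. Thus $\|\pi\|_2/\pi(z)<\|\nu\|_2/\nu(z)$, which says that $g_z(\pi)<g_z(\nu)$.

\medskip\noindent
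\emph{Assumption~\ref{a4}.} The largest deviation over $\theta$ in group $z$ is $|\bar X_z-1|$, where $\bar X_z$ is the sample mean of $X$. By Hoeffding's inequality and a union bound, we may take $e_z(N)=\sqrt{2\log(8mN^2/\delta)/N}$.

\medskip\noindent
\emph{Stability.} For $t>m$, write $\pi=\pi_{t-1}$ and $\rho=\rho_{t-1}$. The predictors $\hat f_{t-1}$ and $f_{\pi_t}$ are the normalizations of the vectors $(\pi(h)\bar X_h)_h$ and $\pi+\mathbf{1}_{z_t}/(t-1)$, respectively. On $\Ev$, the first vector is within Euclidean distance $\rho$ of $\pi$. So is the second, because $e_z(N)\ge1/N$ implies $\rho\ge1/(t-1)$. Any nonzero $v$ within this distance satisfies
\[
\Big\|\frac{v}{\|v\|_2}-\frac{\pi}{\|\pi\|_2}\Big\|_2\le\frac{2\|v-\pi\|_2}{\|\pi\|_2}\le\frac{2\rho}{\pi(h)}\qquad\text{for all }h.
\]
Hence~\eqref{eq:stable} holds with $C=1$. For fixed $m$ and $\delta$, Theorem~\ref{thm:main} gives $\mathcal{R}_n(\Aopt)=\mathcal{O}\big(\sqrt{\log n/n}\big)$ in this model, with probability at least $1-\delta$.

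\end{document}
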